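# Average-case convergence of the accelerated modulus-based matrix splitting iteration method for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many sweeps the accelerated modulus-based Gauss–Seidel method needs for complementarity problems of order $n$ with random data. The nonlinearity is diagonal, nondecreasing, concave and Lipschitz, and the parameter matrix is $\omega$ times the diagonal. In our first two results, $\omega$ is fixed and exceeds one plus the normalized Lipschitz constant, or $\omega\ge1$ in the linear case. First, consider $H_+$-matrices that are diagonally dominant by rows and columns, with comparable diagonal entries and a uniformly connected graph. For bounded independent data with uniformly positive means, $O(\log^2n\,\log(\varepsilon^{-1}\log n))$ sweeps from zero give accuracy $\varepsilon$ with high probability, however close the Jacobi spectral radius is to one. Second, for the $d$-dimensional grid Laplacian with bounded i.i.d. data, we find three regimes, apart from two borderline cases. The asymptotic number of sweeps per digit, for the worst starting vector, is bounded, or an explicit multiple of $(\log n)^{2/d}$, or an explicit multiple of $n^{2/d}$. Third, for linear problems in the middle regime with atomless data, the locally optimal $\omega$ is asymptotic to an explicit multiple of $(\log n)^{-1/d}$. Any fixed multiple of this order gives accuracy $\varepsilon$ from zero in $O((\log n)^{1/d}\log(\varepsilon^{-1}\log n))$ sweeps with high probability.

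**Keywords:** nonlinear complementarity problem; modulus-based method; $H_+$-matrix; average-case analysis; optimal parameter

**Mathematics Subject Classification:** 65F10, 90C33, 60K37

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and a mapping $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))^T$, the nonlinear complementarity problem (NCP) studied here asks for $z$ with

$$z\ge0,\qquad r=Az+\phi(z)\ge0,\qquad z^Tr=0. \tag{1.1}$$

Discretized obstacle problems have this form. A constant $\phi=q$ gives the linear complementarity problem (LCP).

The modulus-based matrix splitting iteration of Bai [1] replaces the LCP by a fixed-point equation. Zheng and Yin [2] added a second splitting, which allows each new component to be used at once. Huang and Ma [3] carried this accelerated method over to the NCP, and Chen, Lin and Dong [4] recently revisited its convergence conditions. See [5] for a survey.

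These analyses majorize the error by a nonnegative matrix that ignores which constraints are active. For the Laplacian on a grid with $N$ points per side, the resulting factor is $1-O(N^{-2})$. Yet the iteration counts reported in [4] hardly change with $N$. Remark 4.16 of [4] also leaves the choice of the parameter matrix $\Omega$ open; earlier work on this choice includes [6]. Both questions depend on the data. Cryer [7] related the asymptotic rate of projected SOR to the submatrix on the inactive set, but that set is not known in advance.

We answer both questions for random data. The method is the accelerated modulus-based Gauss–Seidel (AMGS) iteration, and the nonlinearities are concave, like $\arctan z$ and $\ln(1+z)$ in [4]. The contributions are as follows.

- For a class of diagonally dominant $H_+$-matrices, possibly nonsymmetric, bounded independent data with positive means give a polylogarithmic iteration count (Theorem 3.5). The bound does not involve the condition number.
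- For the grid Laplacian with bounded i.i.d. data and fixed $\omega$ in the range (H3) below, we find three regimes and the exact leading constant of the rate in the two slower ones (Theorem 3.6). This also gives the exact gain from acceleration.
- For the LCP in the middle regime, we determine the locally optimal multiple of the diagonal as $\Omega$ when the data are atomless. We also prove a bound of matching order from the zero starting vector (Theorem 3.10).

Two lines of work in probability are close to ours. The LCP with a graph Laplacian describes the divisible sandpile. On infinite graphs with i.i.d. masses, the mean decides whether a solution exists [8, 9]. Thus, for the LCP, the location of the threshold between our two slower regimes is known, and our contribution is the convergence rates. Also, the scale $(\log n)^{-2/d}$ and the role of the ball come from random walks among independent traps [10–12]. Our traps are created by the solution, so they are neither independent nor locally determined. Lemma 3.7 overcomes this difficulty.

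For worst-case data, Laplacian LCPs can be solved in nearly linear time by a recursive randomized algorithm [13]. Our results concern the plain iteration, for which we know of no earlier average-case analysis.

Section 2 collects the tools. Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Inequalities, moduli and the parts $x_\pm=\max(\pm x,0)$ are componentwise. We write $\mathbf 1$ for the vector of ones and $A_S$ for a principal submatrix. Constants $C,c>0$ are independent of $n$ and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

Dividing each row of (1.1) by its diagonal entry, we write $A=I-B$, where $B$ has zero diagonal. Put $P=(p_{ij})=|B|$. The comparison matrix is $\langle A\rangle=I-P$, and $A$ is an $H_+$-matrix if $\rho(P)<1$.

Let $\Lambda=\{1,\dots,N\}^d$, in lexicographic order, and $n=N^d$. The *grid Laplacian* is $A=I-P$, where $p_{ij}=1/(2d)$ for neighbors and $p_{ij}=0$ otherwise. Vectors on $\Lambda$ are extended by zero to $\mathbb Z^d$, so that

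$$f^TAf=\frac1{2d}\sum_{\{i,j\}}(f_i-f_j)^2,$$

summed over the edges of $\mathbb Z^d$. Let $\lambda_d$ be the least Dirichlet eigenvalue of $-\Delta/(2d)$ on a ball of volume one.

**Lemma 2.1.** [14] *If $X_j\in[-b,b]$ are independent and $t>0$, then*

$$\Pr\Big(\sum_jc_j(X_j-\mathbb EX_j)\le-t\Big)\le\exp\Big(-\frac{t^2}{2b^2\sum_jc_j^2}\Big).$$

**Lemma 2.2.** (See [15].) *For the grid Laplacian and $S\subseteq\Lambda$, the following hold.*

1. *The entries of $P^k$ and $e^{-tA}$ are at most $Ck^{-d/2}$ and $Ct^{-d/2}$, respectively.*
2. *If $S$ lies in a cube of side $m$, the entries of $A_S^{-1}\ge0$ are at most $Cm$, and its row sums are at most $Cm^2$.*
3. *If $S$ contains all lattice points $i$ with $|i-j|<r$, then $(A_S^{-1}\mathbf 1)_i\ge r^2-|i-j|^2$.*

**Lemma 2.3.** (See [16, 17].)

1. *(Faber–Krahn.) If $F\in H^1(\mathbb R^d)$ vanishes outside a set of measure at most $V$, then $\frac1{2d}\int|\nabla F|^2\ge\lambda_dV^{-2/d}\int F^2$.*
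2. *If $u$ and $\Delta u$ are bounded in an open set, then $\Delta u=0$ almost everywhere on $\{u=0\}$ in that set.*

We also use the discrete form of Rellich's theorem. Consider step functions on lattices whose mesh tends to zero, with locally bounded $L^2$ norms and discrete Dirichlet integrals. They have a subsequence converging in $L^2_{\rm loc}$, and the Dirichlet integral is lower semicontinuous along it.

**Lemma 2.4.** [18] *Let $A$ be the grid Laplacian and $S\ne\emptyset$. The spectral radius of SOR for $A_S$ with parameter $\alpha\in(0,2)$ is at least $|\alpha-1|$. It has the unique minimizer $\alpha_b=2/(1+\sqrt{1-\rho(P_S)^2})$, and it equals $\alpha-1$ for $\alpha\ge\alpha_b$.*

## 3. New results

Write $B=L+U$ in one of two ways. For AMGS, $L$ is the strictly lower triangular part of $B$, and we set $\iota=0$. For the unaccelerated modulus-based Jacobi (MJ) method, $L=0$, and we set $\iota=1$. Taking $M_1=I-L$, $N_1=U$, $M_2=I-U$, $N_2=L$, $\Omega=\omega I$ and $\sigma=2$ in [4, (3.2)] gives the following scheme.

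**Method 3.1.** *Given $x^{(0)}$, put $z^{(k)}=x^{(k)}_+$ and compute, component by component,*

$$(\omega+1)x^{(k+1)}=(\omega-1)|x^{(k)}|-2\phi(z^{(k)})+2Lz^{(k+1)}+2Uz^{(k)}. \tag{3.1}$$

In Sections 3.1 and 3.2 we assume:

- **(H1)** $A=I-B$ is an $H_+$-matrix with $P\mathbf 1\le\mathbf 1$.
- **(H2)** Each $\phi_i$ is nondecreasing and concave on $[0,\infty)$, with Lipschitz constant at most $\psi$.
- **(H3)** $\omega>1+\psi$, or $\psi=0$ and $\omega\ge1$.

Condition (H3) is the range [4, (3.6)] for scalar parameters, without its endpoint in the nonlinear case.

The NCP has a unique solution $(z^*,r^*)$ [19]. The fixed point of (3.1) is $x^*=z^*-w^*$, where $w^*=r^*/\omega$. Put

$$e^{(k)}=x^{(k)}-x^*,\qquad \mathcal I=\{i:z_i^*>0\},\qquad h_i(t)=(\omega-1)|t|-2\phi_i(t_+).$$

By (H2) and (H3), $h_i$ is convex and has Lipschitz constant $\omega-1$.

### 3.1. Diagonally dominant $H_+$-matrices

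An error is damped at a component if the constraint there is strictly active or the nonlinearity has positive slope. For $v>0$, we measure this damping by

$$a(v)=\min\{v,\ r^*+\phi(z^*+v)-\phi(z^*)\}.$$

Let $c_1=1$ if $\psi=0$, and $c_1=\min\{1,\omega-1,(\omega-1-\psi)/\psi\}$ otherwise. Put $c_0=c_1^2/(3\omega)$.

**Lemma 3.2.** *Suppose that $v>0$ and $\rho\in[\omega/(\omega+1),1]$ satisfy*

$$(\omega-1)v+2(\rho|L|+|U|)v\le(\omega+1)\rho v+c_0a(v). \tag{3.2}$$

*If $|e^{(0)}|\le t_0v/2$ with $0<t_0\le1$, then $|e^{(k)}|\le2t_0\rho^kv$ for all $k$.*

*Proof.* Put $m=c_1a(v)/(3\omega)$, so that $m\le v/3$ and $c_0a(v)=c_1m$. We show, by induction on $k$ and then on $i$, that with $t=t_0\rho^k$,

$$\text{(I)}\ \ |e_i^{(k)}|\le t(v_i+m_i)\ \text{ if }w_i^*\ge tm_i,\qquad\text{(II)}\ \ -t(v_i-m_i)\le e_i^{(k)}\le tv_i\ \text{ if }w_i^*<tm_i.$$

This holds for $k=0$. Both cases imply $|z_i^{(k)}-z_i^*|\le tv_i$. Indeed, in case (I) with $m_i>0$ we have $z_i^*=0$ and $z_i^{(k)}=(e_i^{(k)}-w_i^*)_+$.

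Fix $i$ and drop the indices. Let $e^+$ denote the next error, and write $a=a(v)_i$. By (3.1), (3.2) and the induction hypothesis,

$$\big|(\omega+1)e^+-(h(x)-h(x^*))\big|\le t\big[(\omega+1)\rho v-(\omega-1)v+c_1m\big]. \tag{3.3}$$

In case (I), $|h(x)-h(x^*)|\le(\omega-1)t(v+m)$. Hence

$$(\omega+1)|e^+|\le t[(\omega+1)\rho v+\omega m]\le(\omega+1)\rho t(v+m).$$

Since $w^*\ge\rho tm$, this is the required bound.

In case (II), $r^*<a/3$. So the secant slope $s_0$ of $\phi$ on $[z^*,z^*+v]$ satisfies $s_0v\ge a/2>0$, and $\psi>0$. By concavity, the secant slope $s$ between $z$ and $z^*$ lies in $[s_0,\psi]$. The definition of $c_1$ gives $|\omega-1-2s|\le\omega-1-2c_1s$. Therefore

$$h(x)-h(x^*)=(\omega-1)(x_--w^*)+\xi,\qquad|\xi|\le t[(\omega-1)v-c_1a].$$

Since $x_--w^*\ge-tm$ and $c_1a=3\omega m$, inequality (3.3) yields

$$(\omega+1)e^+\ge-t[(\omega+1)\rho v-2\omega m]\ge-(\omega+1)\rho t(v-m).$$

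If $e\ge0$, then $x_-\le w^*$, so $h(x)-h(x^*)\le\xi$. If $e<0$, then $h(x)-h(x^*)\le(\omega-1)t(v-m)$. Both bounds are at most $t[(\omega-1)v-c_1m]$, so (3.3) gives $e^+\le\rho tv$. Thus $e^+\in[-\rho t(v-m),\rho tv]$, which suffices for either case at the next step. ∎

The next theorem replaces the spectral gap by the size of a strictly feasible vector. Deriving geometric convergence from strict sub- or supersolutions is an old device; compare [20].

**Theorem 3.3.** *Suppose that $\bar z\ge0$ and $\langle A\rangle\bar z+\phi(\bar z)\ge\mu\mathbf 1$ with $\mu>0$. Then $z^*\le\bar z$, and for every starting vector,*

$$\|e^{(k)}\|_\infty\le6\|e^{(0)}\|_\infty\Big(1-\frac{c_0\mu}{3(\omega+1)R}\Big)^k,\qquad R=\max\{\mu,\|\bar z\|_\infty,\|e^{(0)}\|_\infty\}.$$

*Proof.* We have $\langle A\rangle z^*\le Az^*$. If $z_i^*>\bar z_i$, then $r_i^*=0$, and monotonicity of $\phi_i$ gives $(\langle A\rangle(z^*-\bar z))_i\le0$. Hence $\langle A\rangle(z^*-\bar z)_+\le0$, so $z^*\le\bar z$.

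Put $v=2R\mathbf 1+\frac{c_0}2(\bar z-z^*)$. Then $2R\mathbf 1\le v\le3R\mathbf 1$ and $z^*+v\ge\bar z$. Therefore

$$2\langle A\rangle v\ge c_0\langle A\rangle(\bar z-z^*)\ge c_0\big[\mu\mathbf 1-r^*-\phi(z^*+v)+\phi(z^*)\big].$$

Also $2\langle A\rangle v\ge-c_0R\mathbf 1\ge c_0(\mu\mathbf 1-v)$. Together these give $2\langle A\rangle v+c_0a(v)\ge c_0\mu\mathbf 1$. Hence (3.2) holds with $\rho=1-c_0\mu/(3(\omega+1)R)$. Apply Lemma 3.2 with $t_0=\|e^{(0)}\|_\infty/R$. ∎

Now let $\phi_1,\dots,\phi_n$ be independent random functions satisfying (H2). Assume that, for fixed $t_*\ge0$ and $b,\mu>0$,

$$|\phi_i(t_*)|\le b,\qquad\mathbb E\phi_i(t_*)\ge\mu\quad\text{for all }i. \tag{3.4}$$

For the LCP, this says that the $q_i$ are bounded and have means at least $\mu$.

**Lemma 3.4.** *Assume (3.4). Let $W,V\ge0$ be deterministic matrices with $I-W=\langle A\rangle V$, $W\mathbf 1\le\mathbf 1$ and $V\mathbf 1\le\tau\mathbf 1$. Suppose that all entries of $W$ are at most $\mu^2/(16b^2\log n)$. Then, with probability at least $1-1/n$, there is a vector $\bar z$ with*

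$$0\le\bar z\le(t_*+4b\tau)\mathbf 1,\qquad\langle A\rangle\bar z+\phi(\bar z)\ge\tfrac\mu2\mathbf 1.$$

*Proof.* Put $\xi=\phi(t_*\mathbf 1)-\mathbb E\phi(t_*\mathbf 1)$ and $\bar z=(t_*+2b\tau)\mathbf 1-V\xi$. Then $t_*\le\bar z_i\le t_*+4b\tau$, and

$$\langle A\rangle\bar z+\phi(\bar z)\ge-(I-W)\xi+\phi(t_*\mathbf 1)\ge\mu\mathbf 1+W\xi.$$

By Lemma 2.1, each event $(W\xi)_i\le-\mu/2$ has probability at most $n^{-2}$. ∎

We need one more assumption on the matrix, with a fixed $\beta>0$.

- **(H4)** There is a vector $u$ with $\beta\le u_i\le1$ and $u^TP\le u^T$. The graph whose edges are the pairs with $p_{ij}+p_{ji}\ge\beta$ is connected.

The first part holds if the matrix, before row scaling, is diagonally dominant by columns and has comparable diagonal entries.

**Theorem 3.5.** *Assume (H1)–(H4) and (3.4). There are $C$ and $n_0$, depending only on $\beta,b,\mu,t_*,\psi,\omega$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For every $x^{(0)}$ and $\varepsilon\in(0,1)$, we have $\|e^{(k)}\|_\infty\le\varepsilon$ whenever*

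$$k\ge C\Big(\|x^{(0)}\|_\infty+\log^2n\cdot\log\frac{\log n}{\varepsilon}\Big).$$

*Proof.* For $s>0$, put $V=(sI+\langle A\rangle)^{-1}$ and $W=sV$. These satisfy the algebraic hypotheses of Lemma 3.4 with $\tau=1/s$.

Fix a row $i$, and let $y_j=W_{ij}/u_j$ and $M=\max_jy_j$. Then $\sum_jy_j\le1/\beta$. The matrix $\operatorname{diag}(u)\langle A\rangle$ is diagonally dominant by rows and columns, so

$$\frac12\sum_{j,l}u_jp_{jl}(y_j-y_l)^2\le y^T\operatorname{diag}(u)\langle A\rangle y\le sy_i\le sM.$$

At most $2/(\beta M)$ indices have $y_j\ge M/2$. If $M>2/(\beta n)$, the graph in (H4) therefore contains a path with at most $2/(\beta M)$ edges along which $y$ falls by at least $M/2$. The Cauchy–Schwarz inequality then gives $sM\ge\beta^3M^3/16$. Thus

$$W_{ij}\le M\le\max\{2/(\beta n),\ 4\beta^{-3/2}\sqrt s\}.$$

For $s=c/\log^2n$, Lemma 3.4 supplies $\bar z$ with $\|\bar z\|_\infty\le C\log^2n$. Theorem 3.3 gives $z^*\le\bar z$, and hence $\|x^*\|_\infty\le C\log^2n$. By the same theorem, an error of size $R\ge C\log^2n$ is halved in $O(R)$ sweeps. These phases take $O(\|x^{(0)}\|_\infty+\log^2n)$ sweeps in total. Afterwards, the error is bounded by $C\log^2n\,\exp(-ck/\log^2n)$. ∎

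### 3.2. Sharp rates for the grid Laplacian

Let $A$ be the grid Laplacian and $\phi_i(t)=q_i+g(t)$. The $q_i$ are bounded and i.i.d., and $g$ is a fixed function satisfying (H2) with $g(0)=0$. Put

$$Y_i=q_i+g(\infty),\qquad\ell=(\log n)^{1/d},\qquad\mathcal R_k(R)=\frac1R\sup_{\|e^{(0)}\|_\infty\le R}\|e^{(k)}\|_\infty.$$

If $\mathbb EY>0$ and $\Pr(Y<0)>0$, define

$$\nu=-\log\min_{s\ge0}\mathbb Ee^{-sY}\in(0,\infty),\qquad\lambda_*=\lambda_d\,\nu^{2/d}.$$

**Theorem 3.6.** *Fix $\omega$ satisfying (H3), $\eta\in(0,1)$ and $R_0>0$.*

**(a)** *If $\operatorname{ess\,inf}Y>0$, which includes the case $g(\infty)=\infty$, then almost surely $\mathcal R_k(R)\le6e^{-ck}$ for all $k$ and $R\le R_0$.*

**(b)** *If $\mathbb EY>0$ and $\Pr(Y<0)>0$, then with high probability*

$$e^{-(1+\eta)\gamma_nk}\le\mathcal R_k(R)\le Ce^{-(1-\eta)\gamma_nk} \tag{3.5}$$

*for all $k\ge0$ and $0<R\le R_0\ell^2$, where*

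$$\gamma_n=\frac{2\lambda_*}{(\omega+\iota)(\log n)^{2/d}}.$$

*Moreover, $\|x^*\|_\infty=O(\ell^2)$ with high probability, so the upper bound covers $x^{(0)}=0$.*

**(c)** *If $\mathbb EY<0$, then with high probability (3.5) holds for all $k\ge0$ and $R>0$, with $\gamma_n=\pi^2/((\omega+\iota)N^2)$.*

The proof uses three lemmas. In case (b), put $\bar a=r^*+g(\infty)\mathbf 1-g(z^*)$. Since $0\le r^*\le q_+$, we have

$$Az^*=\bar a-Y,\qquad0\le\bar a\le C\mathbf 1,\qquad z_i^*\bar a_i=z_i^*\big(g(\infty)-g(z_i^*)\big). \tag{3.6}$$

Write $H_M=A+M\ell^{-2}\operatorname{diag}(\bar a)$. The first lemma rests on a balance of mass: an undamped region must carry a nonpositive total of $Y$, which limits its volume to about $\log n/\nu$.

**Lemma 3.7.** *In case (b), there are events $\mathcal G_n$ of high probability with the following properties.*

1. *On $\mathcal G_n$, there is a vector $\bar z$ as in Theorem 3.3, with a fixed $\mu>0$ and $\|\bar z\|_\infty\le C\ell^2$.*
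2. *For all $\eta,\tau>0$ there is $M$ such that, for large $n$ and on $\mathcal G_n$,*
$$f^TH_Mf\ge(\lambda_*-\eta)\ell^{-2}f^Tf$$
*for every $f$ supported in a cube of side $\tau\ell$.*

*Proof.* Choose $t_*$ with $\mathbb Eq_1+g(t_*)>0$. Apply Lemma 3.4 with $W=P^k$, $V=I+P+\dots+P^{k-1}$ and $k=\lceil C\ell^2\rceil$, which is allowed by Lemma 2.2(1). This gives property 1, and so $z^*\le C\ell^2\mathbf 1$.

Let $s>0$ attain the minimum defining $\nu$, so that $\mathbb Ee^{\nu-sY}=1$. Enumerate the finite unions of dyadic cubes in $\mathbb R^d$ as $K_1,K_2,\dots$. By Markov's inequality and a union bound, with probability at least $1-e^{-\sqrt{\log n}}\log n$,

$$\sum_{i\in\Lambda\cap(j+\ell K_m)}(\nu-sY_i)\le\log n+\sqrt{\log n}\qquad(j\in\Lambda,\ m\le\log n). \tag{3.7}$$

Let $\mathcal G_n$ be the event that property 1 and (3.7) hold.

Suppose that property 2 fails. Then there are realizations in $\mathcal G_n$ and vectors $f$ violating it along a sequence with $n,M\to\infty$. Translate a point of the support of $f$ to the origin, and shrink the lattice by the factor $\ell$. Regard $f$, $\ell^{-2}z^*$, $Y$ and $\bar a$ as step functions $F_n,u_n,Y_n,a_n$, equal to zero outside the rescaled grid. Normalize so that $\int F_n^2=1$.

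For a cutoff function $\chi$ on the scale $\ell$, (3.6) gives

$$(\chi z^*)^TA(\chi z^*)=(\chi^2z^*)^TAz^*+\frac1{2d}\sum_{\{i,j\}}z_i^*z_j^*(\chi_i-\chi_j)^2\le C\ell^{d+2}.$$

So the $u_n$ have locally bounded discrete Dirichlet integrals. Pass to a subsequence along which:

- the rescaled grids converge to an open product of intervals $Q$;
- $F_n\to F$ in $L^2$, and $u_n\to u$ in $L^2_{\rm loc}$;
- $Y_n\to Y_\infty$ and $a_n\to a_\infty\ge0$ weakly-$*$ in $L^\infty$.

Both $F$ and the bounded function $u\ge0$ vanish outside $Q$. Furthermore,

$$\int F^2=1,\qquad\frac1{2d}\int|\nabla F|^2\le\lambda_*-\eta,\qquad\int a_\infty F^2=0. \tag{3.8}$$

The last identity in (3.6) shows that $u_na_n\to0$ uniformly, so $ua_\infty=0$. Thus $F$ and $u$ vanish almost everywhere outside

$$Z=\{y\in Q:a_\infty(y)=0\}.$$

We claim that $|Z|\le1/\nu$. The lattice average of $z^*$ minus $z^*$ equals $Y-\bar a$ on $\Lambda$, and it is nonnegative outside $\Lambda$. Summation by parts therefore gives, for nonnegative $\chi\in C_c^\infty(\mathbb R^d)$,

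$$\frac1{2d}\int u\,\Delta\chi\ge\int_Q\chi\,(Y_\infty-a_\infty), \tag{3.9}$$

with equality if $\chi$ is supported in $Q$. By Lemma 2.3(2), $Y_\infty-a_\infty=0$ almost everywhere on $Q\setminus Z$. So the right side of (3.9) equals $\int_Z\chi Y_\infty$.

By truncation, (3.9) extends to $\chi=\exp(-\theta\sqrt{1+|y|^2})$ with $0<\theta<1$. This function satisfies $|\Delta\chi|\le C\theta\chi$, whence

$$\int_Z\chi Y_\infty\le C\theta\int_Z\chi.$$

On the other hand, (3.7) gives $\int_{Q\cap K_m}(\nu-sY_\infty)\le1$ for all $m$. Approximating measurable sets by the $K_m$, we obtain $\int_Q(\nu-sY_\infty)_+\le1$. Consequently,

$$(\nu-Cs\theta)\int_Z\chi\le\int_Z\chi\,(\nu-sY_\infty)\le1.$$

Letting $\theta\downarrow0$ proves the claim. Lemma 2.3(1) now gives $\frac1{2d}\int|\nabla F|^2\ge\lambda_*$, contradicting (3.8). ∎

**Lemma 3.8.** *In case (b), let $0<\lambda'<\lambda_*$. There are $M$ and $C$ such that, for large $n$ and on $\mathcal G_n$, some vector $v$ satisfies*

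$$\mathbf 1\le v\le C\mathbf 1,\qquad H_Mv\ge\lambda'\ell^{-2}v.$$

*Proof.* Fix $\lambda''\in(\lambda',\lambda_*)$ and a large $T$. Choose $M$ by Lemma 3.7, with lower bound $\lambda''\ell^{-2}$ for cubes of side $3T^2\ell$. Put $S(t)=e^{-tH_M}\mathbf 1\ge0$.

Represent $S(T\ell^2)_j$ by the Feynman–Kac formula for the continuous-time walk started at $j$. Let $\mathcal C$ be the cube of radius $T^2\ell$ around $j$. For $\ell\ge T$, Doob's exponential inequality bounds the probability of leaving $\mathcal C$ by time $T\ell^2$ by $2de^{-T^3/3}$.

For paths staying in $\mathcal C$, use Lemma 2.2(1) on the first time interval of length $\ell^2$, and the spectral bound on the remaining time. By the Cauchy–Schwarz inequality, these paths contribute at most

$$C\ell^{-d/2}e^{-\lambda''(T-1)}|\mathcal C|^{1/2}\le CT^de^{-\lambda''T}.$$

These constants do not depend on $T$ or $M$. So $S(T\ell^2)\le\frac12e^{-\lambda'T}\mathbf 1$ if $T$ is large enough.

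The vector $v_0=\ell^{-2}\int_0^{T\ell^2}e^{\lambda't/\ell^2}S(t)\,dt$ is nonnegative and bounded, and

$$(H_M-\lambda'\ell^{-2}I)v_0=\ell^{-2}\big(\mathbf 1-e^{\lambda'T}S(T\ell^2)\big)\ge\tfrac12\ell^{-2}\mathbf 1.$$

Since $H_M\mathbf 1\ge0$, the vector $v=\mathbf 1+2\lambda'v_0$ has the required properties. ∎

Let $G=\operatorname{diag}(g'(z_i^*))$, where $g'$ is the right derivative.

**Lemma 3.9.** *For every $\eta>0$ there is $\lambda_0>0$, depending only on $\eta$ and $\omega$, with the following property. If $0<\lambda\le\lambda_0$ and some $f\ne0$ supported in $\mathcal I$ satisfies $f^T(A+G)f\le\lambda f^Tf$, then for all $k$ and $R$,*

$$\mathcal R_k(R)\ge\exp\Big(-\frac{2(1+\eta)\lambda k}{\omega+\iota}\Big).$$

*Proof.* We have $z_i^{(k)}-z_i^*\ge e_i^{(k)}$ on $\mathcal I$, and $z_i^{(k)}-z_i^*\ge0$ elsewhere. Convexity of $h_i$ then gives $\widehat Me^{(k+1)}_{\mathcal I}\ge\widehat Ne^{(k)}_{\mathcal I}$, where

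$$\widehat M=((\omega+1)I-2L)_{\mathcal I},\qquad\widehat N=((\omega-1)I-2G+2U)_{\mathcal I}.$$

Let $m(\rho)$ be the least real eigenvalue of the $Z$-matrix $\rho\widehat M-\widehat N$. It is continuous in $\rho$, and $m(1)>0$.

For AMGS, conjugation by $\operatorname{diag}(\rho^{\|i\|_1/2})$ turns $\rho L+U$ into $\sqrt\rho P$. For MJ, the matrix is already symmetric. Testing with $f$ gives, in both cases,

$$m(1-\gamma)\le-(\omega+\iota)\gamma+2\lambda+O(\gamma^2).$$

This is negative for $\gamma=(2+\eta)\lambda/(\omega+\iota)$ and small $\lambda$. Hence $m(\rho)=0$ for some $\rho\in(1-\gamma,1)$.

By the Perron–Frobenius theorem, there is a nonzero $y\ge0$ with $y^T\widehat N=\rho y^T\widehat M$. Put $\hat y=\widehat M^Ty\ne0$. Then $\hat y^Te^{(k+1)}_{\mathcal I}\ge\rho\,\hat y^Te^{(k)}_{\mathcal I}$. Choosing $e^{(0)}_{\mathcal I}=R\operatorname{sign}(\hat y)$ gives $\|e^{(k)}\|_\infty\ge R\rho^k$, which proves the lemma. ∎

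*Proof of Theorem 3.6.* Part (a) follows from Theorem 3.3, with $\bar z$ a sufficiently large constant vector.

*Upper bounds.* Suppose that $\mathbf 1\le v\le C\mathbf 1$ and $(Pv)_i\le(1-\lambda+\delta_i)v_i$, where $\lambda\to0$ and $0\le\delta_i\le C\lambda$. Fix $p\in(0,1)$, and put

$$\tilde v_i=v_i^p,\qquad\gamma=\frac{2p^2\lambda}{\omega+\iota},\qquad\rho=1-\gamma.$$

For AMGS, $L\mathbf 1\le\frac12\mathbf 1$ and $U\mathbf 1\le\frac12\mathbf 1$. Hölder's inequality therefore gives, for both methods,

$$\begin{aligned}((\rho L+U)\tilde v)_i&\le(Pv)_i^p\,\big((\rho^{1/(1-p)}L+U)\mathbf 1\big)_i^{1-p}\\&\le(1-p\lambda+\delta_i)\Big(1-\frac{1-\iota}2\gamma+O(\lambda^2)\Big)\tilde v_i.\end{aligned}$$

It follows that

$$\big((\omega-1)\tilde v+2(\rho L+U)\tilde v\big)_i\le\big[(\omega+1)\rho-2p(1-p)\lambda+2\delta_i+O(\lambda^2)\big]\tilde v_i. \tag{3.10}$$

In case (c), take $v_i$ proportional to $\prod_{l=1}^d\cos\big(p\pi(\frac{i_l}{N+1}-\frac12)\big)$, with $\lambda=1-\cos\frac{p\pi}{N+1}$ and $\delta_i=0$. For large $N$, every positive multiple of $\tilde v$ satisfies (3.2). Lemma 3.2 gives the upper bound when $p$ is close enough to one.

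In case (b), take $v$ from Lemma 3.8, with $\lambda=\lambda'\ell^{-2}$ and $\delta_i=M\ell^{-2}\bar a_i$. Put $\hat v=\kappa\ell^2\tilde v$, where the constant $\kappa>0$ is so small that $2\delta_i\hat v_i\le c_0\bar a_i$. For large $n$,

$$a(\hat v)\ge\bar a-\big(g(\infty)-g(\kappa\ell^2)\big)\mathbf 1=\bar a-o(1).$$

The term $2p(1-p)\lambda\hat v_i$ is bounded below by a positive constant, so it absorbs the error terms in (3.10). Thus $\hat v$ satisfies (3.2).

By Theorem 3.3, an initial error of size at most $R_0\ell^2$ falls below $\kappa\ell^2/2$ within $k_0=O(\ell^2)$ sweeps. Throughout these sweeps it is at most $6\|e^{(0)}\|_\infty$. Lemma 3.2 then gives $\|e^{(k)}\|_\infty\le C\|e^{(0)}\|_\infty\rho^{k-k_0}$. Since $\rho^{-k_0}$ is bounded, the upper bound follows by taking $p$ close to one and $\lambda'$ close to $\lambda_*$.

*Lower bounds.* Since $Az^*\ge-Y$ and $z^*\ge0$, every $S\subseteq\Lambda$ satisfies

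$$z_S^*\ge-A_S^{-1}Y_S. \tag{3.11}$$

Concavity and boundedness of $g$ give $tg'(t)\le2(g(t)-g(t/2))\to0$ as $t\to\infty$.

In case (b), fix a small $\eta'>0$. Let $r$ be the radius of a ball of volume $(1-\eta')/\nu$, and let $S$ be a lattice ball of radius $r\ell$ with center $j$. Tilt the law of $Y$ exponentially so that its mean is $-\delta$, for a small $\delta>0$. The relative entropy $\nu_\delta$ of the tilted law tends to $\nu$ as $\delta\downarrow0$.

Under the tilted law, the event

$$\|A_S^{-1}(Y_S+\delta\mathbf 1)\|_\infty\le\ell^{7/4} \tag{3.12}$$

has probability at least $1-C\ell^de^{-c\sqrt\ell}$, by Lemmas 2.1 and 2.2(2). The law of large numbers for the logarithm of the likelihood ratio shows that its original probability is at least $\exp(-(\nu_\delta+o(1))|S|)$. For small $\delta$ and large $n$, this exceeds $n^{-1+\eta'/2}$.

The grid contains at least $cn/\log n$ disjoint translates of $S$. By independence, (3.12) holds for one of them with high probability. By (3.11) and Lemma 2.2(3), this ball satisfies

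$$z_i^*\ge\delta(r^2\ell^2-|i-j|^2)-\ell^{7/4}\ge c\ell^2\qquad\text{for }|i-j|\le(1-\eta')r\ell.$$

On the smaller ball, $g'(z_i^*)=o(\ell^{-2})$. Sample a smooth, compactly supported approximation of its first Dirichlet eigenfunction. Since $\eta'$ is arbitrary, we obtain the following for every $\eta>0$: with high probability, there is $f\ne0$ supported in $\mathcal I$ with

$$f^T(A+G)f\le(1+\eta)\lambda_*\ell^{-2}f^Tf. \tag{3.13}$$

Lemma 3.9 gives the lower bound in (b).

In case (c), Lemmas 2.1 and 2.2(2) give $\|A^{-1}(Y-\mathbb EY)\|_\infty\le N^{7/4}$ with high probability. By (3.11) and Lemma 2.2(3), $z_i^*\ge cN^2$ at distance at least $\eta'N$ from the boundary. The least Dirichlet eigenvalue of $-\Delta/(2d)$ on the unit cube is $\pi^2/2$. The same test function argument and Lemma 3.9 finish the proof. ∎

Theorem 3.6 has three immediate consequences.

- In regimes (b) and (c), the ratio of the AMGS rate to the MJ rate tends to $(\omega+1)/\omega$.
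- The factor $\log^2n$ in Theorem 3.5 cannot be reduced, by (b) with $d=1$.
- The sign condition in (3.4) cannot be dropped, by (c).

### 3.3. Selection of the parameter matrix

For the LCP, we now allow every $\omega>0$.

**Theorem 3.10.** *Consider AMGS for the grid Laplacian with $g=0$. Let the $q_i$ be bounded and i.i.d., with $\mathbb Eq_i>0$ and $\Pr(q_i<0)>0$.*

**(i)** *Suppose that the law of $q_i$ has no atoms. Almost surely, for every $\omega>0$, the iteration map is affine near $x^*$. Let $\varrho(\omega)$ be the spectral radius of its linear part. With high probability, $\varrho$ has a unique minimizer $\omega_{\rm opt}$, and $\varrho(\omega)=(1-\omega)/(1+\omega)$ for $\omega\le\omega_{\rm opt}$. In probability,*

$$\ell\,\omega_{\rm opt}\to\sqrt{2\lambda_*},\qquad\ell\,\big(1-\varrho(\omega_{\rm opt})\big)\to2\sqrt{2\lambda_*}.$$

**(ii)** *Let $\omega=\omega_0/\ell$ with a fixed $\omega_0>0$, and let $x^{(0)}=0$. With high probability,*

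$$\|z^{(k)}-z^*\|_\infty\le C\ell^{2+d/2}e^{-ck/\ell}\qquad\text{for all }k\ge0.$$

*Proof.* (i) For each possible set $\mathcal I$, the identity $z_i^*=r_i^*=0$ is a nontrivial linear equation in $q$. Hence, almost surely, $x^*$ has no zero component, and the map is affine near $x^*$.

Its linear part is block triangular. The block on $\mathcal I$ is the SOR matrix of $A_{\mathcal I}$ with $\alpha=2/(1+\omega)$, and the other diagonal block is $(\alpha-1)I$. By Lemma 2.4, when $\mathcal I\ne\emptyset$,

$$\omega_{\rm opt}=\sqrt{1-\rho(P_{\mathcal I})^2},$$

and $\varrho$ has the stated form. Since $\bar a=0$ on $\mathcal I$, Lemma 3.8 gives $\rho(P_{\mathcal I})\le1-\lambda'\ell^{-2}$ for every fixed $\lambda'<\lambda_*$. Together with (3.13), this shows that $\ell^2(1-\rho(P_{\mathcal I}))\to\lambda_*$ in probability.

(ii) We use an energy with a cross term, as for a damped wave equation, and localize it by a weight. Work on $\mathcal G_n$, with $n$ so large that $\omega\le1$. Let $\kappa>0$ be a small constant, to be fixed below, and put

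$$\theta=\kappa^{d+1}/\ell,\qquad\ell_1=\kappa/\theta.$$

Constants denoted by $C$ are independent of $\kappa$ until it is fixed.

For a center $j\in\Lambda$, put $\chi_i=e^{-\theta\|i-j\|_1}$, and define

$$(f,f')=\sum_{i\in\Lambda}\chi_if_if'_i,\qquad\mathcal E(f,f')=\frac1{2d}\sum_{\{i,l\}}\frac{\chi_i+\chi_l}2(f_i-f_l)(f'_i-f'_l).$$

Write $\|f\|^2=(f,f)$, $\mathcal E(f)=\mathcal E(f,f)$ and $J=U-L$. The matrix $J$ is a skew-symmetric first difference. Summation by parts gives

$$\begin{gathered}|(f',Af)-\mathcal E(f,f')|\le C\theta\|f'\|\mathcal E(f)^{1/2},\qquad\|Jf\|^2\le C\mathcal E(f)\le C\|f\|^2,\\|(f',Jf)+(Jf',f)|\le C\theta\|f\|\|f'\|.\end{gathered} \tag{3.14}$$

*Step 1: the energy inequality.* Write $x^{(k)}=z-w$ with $w=x^{(k)}_-$, and mark the next iterate by a superscript $+$. Put $\zeta=z-z^*$, $s=\zeta^++\zeta$ and $\delta=\zeta^+-\zeta$. Then (3.1) reads

$$As+(\omega I+J)\delta=f,\qquad f=(1+\omega)w^+-(1-\omega)w-2r^*. \tag{3.15}$$

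Let $p=(1+\omega)w^+z\ge0$, with componentwise products. The identities $zw=z^+w^+=z^*r^*=0$ imply

$$\delta f\le-p-2r^*\delta,\qquad sf\le p-2r^*z-2(1+\omega)z^*(w^+-w)-4\omega z^*w.$$

Define

$$F=\mathcal E(\zeta)+2(r^*,z),\qquad K=\omega\|\zeta\|^2+2(1+\omega)(z^*,w).$$

Testing (3.15) with $\delta$ and using (3.14) gives

$$F^+-F\le-(\omega-C\theta)\|\delta\|^2+C\theta\|\delta\|\mathcal E(s)^{1/2}-(p,\mathbf 1).$$

Now test with $s$. Use (3.14), $s=2\zeta+\delta$ and $\mathcal E(\zeta)\le\frac12\mathcal E(s)+C\|\delta\|^2$. For some $C_1\ge1$, we obtain

$$K^+-K\le-\tfrac14\mathcal E(s)-\tfrac12F-4\omega(z^*,w)+C_1\|\delta\|^2+C_1\theta^2\|\zeta\|^2+(p,\mathbf 1).$$

Put $c_2=1/(4C_1)$ and $\Phi=F+c_2\omega K$. The ratio $\theta/\omega=\kappa^{d+1}/\omega_0$ is small, so adding the two inequalities yields

$$\Phi^+-\Phi\le-c_2\omega\Big[\tfrac12F+4\omega(z^*,w)-C_1\theta^2\|\zeta\|^2\Big]. \tag{3.16}$$

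Initially, $\zeta=-z^*$ and $z=w=0$. By (3.14),

$$\mathcal E(z^*)\le2(z^*,Az^*)+C\theta^2\|z^*\|^2.$$

Since $Az^*$ is bounded, $z^*\le C\ell^2\mathbf 1$ and $\sum_i\chi_i\le C\theta^{-d}$, the initial value satisfies

$$\Phi\le C\ell^2\theta^{-d}\quad\text{for every center }j. \tag{3.17}$$

*Step 2: a Poincaré inequality.* Partition $\Lambda$ into boxes $S$ with side lengths between $\ell_1$ and $3\ell_1$. We have

$$r^*\ge\mu\mathbf 1-A(\bar z-z^*),\qquad0\le\bar z-z^*\le C\ell^2\mathbf 1.$$

Test the first inequality with a smooth bump function supported inside $S$. For small $\kappa$, this gives

$$\sum_Sr_i^*\ge\big(c-C\ell^2/\ell_1^2\big)|S|\ge c'|S|.$$

Let $\zeta_S$ be the mean of $\zeta$ on $S$. As $r^*$ is bounded and $r^*|\zeta|=r^*z$,

$$c'|S||\zeta_S|\le\sum_Sr_i^*z_i+C\sum_S|\zeta_i-\zeta_S|.$$

Multiply by $|\zeta_S|$ and apply the Poincaré inequality on a box. We get

$$\sum_S\zeta_i^2\le C\ell_1^2\sum_{\{i,l\}\subset S}(\zeta_i-\zeta_l)^2+C|\zeta_S|\sum_Sr_i^*z_i. \tag{3.18}$$

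Suppose that (3.17) holds at the current step. Taking a center in $S$ gives

$$\zeta_S^2\le C\ell_1^{-d}\omega^{-2}\Phi\le C\ell^4\kappa^{-d}.$$

For any center, the weight varies by a bounded factor on each box. Summing (3.18) with these weights therefore gives

$$\theta^2\|\zeta\|^2\le C\big(\kappa^2+\theta^2\ell^2\kappa^{-d/2}\big)F\le C\kappa^2F. \tag{3.19}$$

*Step 3: conclusion.* Fix $\kappa$ so small that (3.19) implies $C_1\theta^2\|\zeta\|^2\le F/4$. With $\kappa$ fixed, (3.19) also gives $\omega^2\|\zeta\|^2\le CF$. Hence (3.16) implies $\Phi^+\le(1-c\omega)\Phi$ for every center. In particular, (3.17) persists, and the argument applies at every step. Finally, $c_2\omega^2\zeta_j^2\le\Phi$ at the center $j$, which proves (ii). ∎

**Remark 3.11.** Young's formula for the whole matrix gives $\omega=\sin(\pi/(N+1))$. Under the hypotheses of part (i), this choice has $1-\varrho\sim2\pi/N$. It is therefore much slower than $\omega=1$, for which $1-\varrho\sim2\lambda_*(\log n)^{-2/d}$.

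## 4. Examples

The following examples apply the theorems. They are not numerical experiments.

**Example 4.1.** Divide the nonsymmetric problem in [4, Example 4.15] by $4$. Its matrix satisfies (H1) and (H4), with $u=\mathbf 1$ and $\beta=1/2$. Theorem 3.5 thus applies to it for all independent data satisfying (H2) and (3.4).

The concave tests in Experiment 1 of [4] become $\phi_i(t)=\pm\frac14+\arctan t$ and $\phi_i(t)=\pm\frac14+\ln(1+t)$. For both, Theorem 3.3 applies with $\bar z=\mathbf 1$ and $\mu=0.4$. It gives a size-independent iteration count from bounded starting vectors for every $\omega>2$. That experiment uses the endpoint $\omega=2$, which (H3) excludes.

**Example 4.2.** Take the grid Laplacian, $g(t)=\arctan t$ and $\omega>2$. Let $q_i$ be uniform on $[m-2,m+2]$. Theorem 3.6 gives the following orders.

| Range of $m$ | Sweeps per digit |
|---|---|
| $m>2-\pi/2$ | $O(1)$ |
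| $-\pi/2<m<2-\pi/2$ | $\Theta((\log n)^{2/d})$ |
| $m<-\pi/2$ | $\Theta(n^{2/d})$ |

The matrix and the Lipschitz constant are the same in all three rows, so no estimate using only these quantities can distinguish them.

**Example 4.3.** Take the five-point Laplacian, $g=0$, and $q_i$ uniform on $[-1,3]$. Then $\lambda_2=\pi j_0^2/4\approx4.54$, where $j_0$ is the first positive zero of the Bessel function $J_0$. Also,

$$\nu=-\log\min_{s>0}\frac{e^s-e^{-3s}}{4s}\approx0.409.$$

For AMGS with fixed $\omega\ge1$, the leading term of the rate is about $3.71/(\omega\log n)$. The leading term of $\omega_{\rm opt}$ is about $1.93/\sqrt{\log n}$. We have not estimated the lower-order terms, which may matter for moderate $n$.

## 5. Conclusions

Under (H1)–(H4) and (3.4), the AMGS method started from zero needs only polylogarithmically many sweeps with high probability. For the grid Laplacian with bounded i.i.d. data and $\omega$ as in (H3), the sign of $\mathbb Eq_i+g(\infty)$ separates polylogarithmic from polynomial iteration counts. Theorem 3.6 gives the exact leading constants in its two slower regimes. For the LCP in the middle regime with atomless data, the locally optimal scalar parameter has order $(\log n)^{-1/d}$, and Theorem 3.10 gives its constant.

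We have not determined the sharp rates in the borderline cases $\mathbb EY=0$ and $\operatorname{ess\,inf}Y=0$. Nonconcave nonlinearities and the optimal parameter for nonlinear problems are also not covered.
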